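# A Critical Dimension for the Regularization of Robust Shape Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape matrix describes dependence in heavy-tailed data without requiring moments. Its standard estimators, including Tyler's M-estimator (TME) and trace-normalized elliptical maximum likelihood estimators, are affine equivariant. Regularization is known to reduce Frobenius risk for well-conditioned shapes in the high-dimensional limit. We ask when it can reduce the risk at *every* shape, with the sample size fixed. For Gaussian scale mixtures in dimension $p$, and any affine equivariant estimator whose condition number has a finite second moment, we prove that some function of the estimator dominates it if and only if $p\ge4$. For $n\ge p+4$ centered Gaussian observations with unknown covariance, the trace-normalized sample covariance matrix is admissible if and only if $p\le3$. For $p\ge7$, an explicit James–Stein correction dominates with no moment condition. When $p/n\to c\in(0,1)$, this correction lowers the risk of TME by order $p$ at well-conditioned shapes, whereas the spatial sign covariance matrix lowers it by a constant. In the same regime, one estimator can both dominate TME everywhere for large $n$ and attain the limiting risk of optimal nonlinear shrinkage at well-conditioned shapes.

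## I. INTRODUCTION

Noise in signal processing, system identification and control is often too heavy-tailed for second moments to be useful. A common model for it is

$$X_i=\sqrt{W_i}\,G_i,\qquad i=1,\dots,n, \tag{1}$$

where the $G_i$ are i.i.d. $N_p(0,\Sigma)$, $p\ge2$, and the mixing variables $W_i$ are positive. Overall scale can be absorbed into the $W_i$, so the target is a *shape matrix*: a positive definite $\Sigma$ with $\operatorname{tr}\Sigma=p$. We write $\overline V=pV/\operatorname{tr}V$ for the shape of a positive definite matrix $V$.

The usual shape estimators commute with linear changes of coordinates. The best known is Tyler's M-estimator (TME) [2], the trace-$p$ solution of

$$T=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top T^{-1}X_i}.$$

It maximizes the likelihood of the directions $X_i/\|X_i\|$, and exists uniquely almost surely when $n>p$ [3], [4]. After trace normalization, the maximum likelihood estimator (MLE) of scatter under any given radial law has the same equivariance, provided it exists uniquely.

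Elmerraji, Spall and Díaz [1] recently showed that the spatial sign covariance matrix (SSCM), $\frac pn\sum_iX_iX_i^\top/\|X_i\|^2$, has asymptotically smaller Frobenius risk than TME when $p/n\to c\in(0,1)$ and $\Sigma$ stays well conditioned. The gap tends to a constant while both risks grow linearly in $p$. They attribute it to implicit regularization, and leave open their motivating problem of improving on heavy-tailed MLEs in general. The SSCM is inconsistent at fixed $p$, so its advantage cannot hold for all $n$ and $\Sigma$; see also [5]. This raises a decision-theoretic question: can these estimators be regularized in a way that helps whatever the true shape is?

Classical exact results do not answer it. Those of James and Stein [6] and Haff [7] concern affine invariant losses, for which improvement is already possible at $p=2$. Elliptical versions such as [8], [9] use invariant or data-based losses and take the whole data matrix to be elliptical, which in (1) means a single common mixing variable. Robust shrinkage estimators aimed at Frobenius risk are tuned through oracle approximations or asymptotics [10]–[13]. We know of none that has been shown to dominate its unregularized counterpart.

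**Main contribution.** We show that the answer depends on the dimension. If the condition number of an affine equivariant estimator has a finite second moment, post-processing can lower its Frobenius risk at every shape when $p\ge4$, and no post-processing dominates it when $p\le3$ (Theorem 1). For $p\ge7$ we give a closed-form improvement that needs no moment condition (Theorem 2). It applies to TME for every $n>p$, and to normalized elliptical MLEs under any mixing law independent of the $G_i$. Theorem 3 quantifies the gain over TME when $p/n\to c\in(0,1)$.

Several ideas come from the theory of vector estimation. Berger [14] found that critical dimensions for gamma scale parameters depend on the loss, and our closed-form correction resembles a matrix version of his. Seeking improvements as vector fields follows Brown [15]. The admissibility proof uses Blyth's method [16] in the manner of Brown and Hwang [17].

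## II. PRELIMINARIES AND ASSUMPTIONS

As in [1], an estimator $\hat\Sigma$ is judged by $\operatorname{Risk}(\hat\Sigma,\Sigma)=\mathbb E\|\hat\Sigma-\Sigma\|_F^2$.

**Definition 1 (Dominance).** One estimator *dominates* another if its risk is no larger at every shape matrix and smaller at some. It *strictly dominates* if its risk is smaller at every shape matrix. An estimator $T$ is *improvable* if some measurable function $\delta(T)$ dominates it.

We allow $\delta$ to take any symmetric value. This loses nothing. Projection onto the positive semidefinite matrices of trace $p$ cannot increase the loss, and averaging the result with $T$ restores positive definiteness while preserving dominance.

**Assumption 1 (Affine equivariance).** Let $X$ be the $n\times p$ data matrix. The estimator $T=T(X)$ is almost surely a shape matrix, and $T(XB^\top)=\overline{B\,T(X)B^\top}$ for every invertible $B$. In addition, one of the following holds.

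(a) The vector $(W_1,\dots,W_n)$ is independent of the $G_i$, with a law not depending on $\Sigma$.

(b) The mixing variables are arbitrary, and $T$ is unchanged by positive rescaling of individual observations, as TME is.

Assumption 1 is in force throughout, and we use only two of its consequences. First, the laws of $T$ under different shapes are mutually absolutely continuous, because those of the Gaussian sample are. Second,

$$T=\overline{\Sigma^{1/2}M\Sigma^{1/2}}, \tag{2}$$

where $M=T(X\Sigma^{-1/2})$ has trace $p$, and its law is free of $\Sigma$ and invariant under orthogonal conjugation. This representation is used for TME in [1]. The first consequence rules out $M=I$ almost surely.

Write $N=M^{-1}$, let $\kappa(\cdot)$ denote the condition number, and put $\kappa=\kappa(M)$. By (2), $\mathbb E\kappa^2<\infty$ is equivalent to $\mathbb E\kappa(T)^2<\infty$ at any one shape. The leading $k\times k$ block of $M$ is $M_{[k]}$.

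Let $\mathbb E_O$ denote expectation given the eigenvalues of $M$, which is an average over Haar-distributed eigenvectors. If these eigenvalues are not all equal, every off-diagonal entry of $M$ is almost surely nonzero, being a nonzero analytic function on $SO(p)$.

Let $\partial_{ij}$ be the derivative at $s=0$ along $M\mapsto e^{sE}Me^{-sE}$, where $E=e_ie_j^\top-e_je_i^\top$. Invariance gives $\mathbb E_O\,\partial_{ij}f=0$ for smooth $f$. Since $\partial_{ij}N_{ij}=N_{jj}-N_{ii}$,

$$\mathbb E_O\big[f\,(N_{jj}-N_{ii})+N_{ij}\,\partial_{ij}f\big]=0. \tag{3}$$

We also use a standard formula, which follows by polarization from the Haar integration lemma in the Supplement to [1]. If $O$ is Haar distributed, $A,B,C$ are symmetric and $\operatorname{tr}A=1$, then

$$\operatorname{Cov}\big(\operatorname{tr}AOBO^\top,\operatorname{tr}AOCO^\top\big)=\frac{2(\operatorname{tr}A^2-\frac1p)(\operatorname{tr}BC-\frac1p\operatorname{tr}B\operatorname{tr}C)}{(p-1)(p+2)}. \tag{4}$$

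The next assumption is the setting of [1] for TME. It applies only where invoked.

**Assumption 2 (High-dimensional regime).** We have $p/n\to c\in(0,1)$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution $H_p$ converges weakly to $H$. We put $\beta_k=\int x^k\,dH$.

Two auxiliary bounds are proved in the Supplement.

**Proposition 1 (Condition Number Moments).** We have $\mathbb E\kappa^2<\infty$ for the Gaussian sample covariance matrix when $n\ge p+4$, and for TME when $n\ge(p+1)(8p+1)$.

**Proposition 2 (Inverse Moment Control).** Let $p\ge5$ and $R=\operatorname{tr}\Sigma^{-2}/\operatorname{tr}T^{-2}$. Then $\mathbb E_OR\le1$. Moreover, $P(\kappa(T)\le x)\le(x/\kappa(\Sigma))^{(p-1)/2}$ for all $x>0$.

## III. MAIN RESULTS

Suppose that $g(T)$ is symmetric and $\operatorname{tr}(g(T)T)=0$. Then

$$\|T-\Sigma\|_F^2-\|T+tg(T)-\Sigma\|_F^2=2t\operatorname{tr}(g(T)\Sigma)-t^2\|g(T)\|_F^2. \tag{5}$$

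We need the linear term to outweigh the quadratic term in expectation, uniformly over $\Sigma$. The difficulty comes from nearly singular shapes. When the eigenvalues of $\Sigma$ separate into widely spaced blocks, those of $T$ are governed by the leading principal minors of $M$. The first lemma finds a direction of improvement in each such limit.

Let $\mathcal M$ be the compact set of $m\in\mathbb R^p$ satisfying

$$m_1\le\dots\le m_p,\qquad\sum_jm_j=1,\qquad\sum_j\max(-m_j,0)\le1.$$

Call $k$ a *break* of $m$ if $k\in\{0,p\}$ or $m_k<m_{k+1}$. The breaks divide the indices into blocks. Call $A$ *compatible* with $m$ if it is diagonal, positive semidefinite, of trace one, and supported on the first block. With $m_{p+1}=0$, define

$$\Pi_m=\prod_{k=1}^p(\det M_{[k]})^{m_k-m_{k+1}},\qquad Y_0=\frac1{\operatorname{tr}AM},\qquad Y_k=\frac1k\operatorname{tr}M_{[k]}^{-1}\quad(1\le k\le p).$$

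**Lemma 1 (Improving Directions).** Let $p\ge4$ and $\mathbb E\kappa^2<\infty$. There is a continuous map $\nu=(\nu_0,\dots,\nu_p):\mathcal M\to\mathbb R^{p+1}$ such that $\sum_k\nu_k(m)=0$, $\nu_k(m)=0$ unless $k$ is a break of $m$, and

$$\mathbb E\Big[\Pi_m\sum_{k=0}^p\nu_k(m)Y_k\Big]>0\quad\text{for every }A\text{ compatible with }m. \tag{6}$$

*Proof.* The pivots $\det M_{[j]}/\det M_{[j-1]}$ lie between the extreme eigenvalues of $M$, and $\Pi_m$ is the product of their $m_j$-th powers. Also $Y_k\le1/\lambda_{\min}(M)$. Thus $\Pi_mY_k\le\kappa^2$, and $\mathbb E[\Pi_mY_k]$ is continuous in $(m,A)$.

A small change in $m$ preserves its breaks and cannot enlarge its first block. Since the compatible matrices form a compact set, a vector $\nu$ that works at $m$ works on a neighborhood of $m$. The requirements on $\nu$ are convex. By a partition of unity, it therefore suffices to treat one fixed $m$. Let its breaks be $0=k_0<\dots<k_r=p$, and put $b_l=k_l-k_{l-1}$.

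*Case 1: $b:=b_1\ge2$.* The weight $\Pi_m$ is invariant under orthogonal transformations of the first $b$ coordinates. Averaging over these and applying Jensen's inequality gives

$$\mathbb E[\Pi_mY_b]=\mathbb E\big[\Pi_m\operatorname{tr}(A_{[b]}M_{[b]}^{-1})\big]\ge\mathbb E[\Pi_mY_0].$$

Equality in Jensen's inequality requires a coordinate vector to be an eigenvector of $M_{[b]}$. This almost surely fails on $\{M\ne I\}$. So $\nu_b=1$, $\nu_0=-1$ works.

*Case 2: $b_1=1$.* For $1\le l<r$, put

$$J_l=m_{k_l+1}-m_{k_l},\qquad\gamma_l=b_l+b_{l+1}-2J_l.$$

Suppose every $\gamma_l$ vanishes. Then each jump $J_l$ is the distance between the midpoints of adjacent blocks. Hence $m$ is the blockwise average of $(m_1,m_1+1,\dots,m_1+p-1)$, and

$$1=pm_1+\frac{p(p-1)}2\ge\frac{p(p-3)}2. \tag{7}$$

This is false for $p\ge4$. Let $h$ be the first index with $\gamma_h\ne0$, and put $j=k_{h+1}$ and $K=M_{[j]}^{-1}$.

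Identity (3) holds with $K$ in place of $N$ for rotations within the first $j$ coordinates. Apply it with $f=\Pi_m$, and sum over the pairs $i<i'\le j$ lying in different blocks. The diagonal terms give

$$\sum(K_{i'i'}-K_{ii})=\sum_{l\le h}(b_l+b_{l+1})\big(k_lY_j-\operatorname{tr}K_{[k_l]}\big),$$

because on both sides an entry $K_{ii}$ in block $l$ has coefficient $k_l+k_{l-1}-j$.

For the derivative terms, $\partial_{ii'}\det M_{[k]}$ vanishes unless $i\le k<i'$. Partition $M_{[j]}$ and $K$ after coordinate $k$, marking the blocks by superscripts. Then

$$\sum_{i\le k<i'\le j}K_{ii'}\,\partial_{ii'}\log\det M_{[k]}=2\operatorname{tr}\big(M_{[k]}^{-1}M^{12}K^{21}\big)=2\big(\operatorname{tr}M_{[k]}^{-1}-\operatorname{tr}K_{[k]}\big),$$

where we used $M^{12}K^{21}=I-M_{[k]}K_{[k]}$. The exponent of $\det M_{[k_l]}$ in $\Pi_m$ is $-J_l$. Combining the two displays yields

$$\sum_{l\le h}(b_l+b_{l+1})k_l\,\mathbb E\big[\Pi_m(Y_j-Y_{k_l})\big]=\sum_{l\le h}\gamma_l\,\mathbb E\big[\Pi_m(\operatorname{tr}K_{[k_l]}-\operatorname{tr}M_{[k_l]}^{-1})\big].$$

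Only $l=h$ contributes on the right. By block inversion, $K_{[k]}-M_{[k]}^{-1}$ is positive semidefinite, and it is nonzero when $M^{12}\ne0$. The right side therefore has the sign of $\gamma_h$. Multiplying the coefficients on the left by that sign gives $\nu$. ∎

The lemma uses $p\ge4$ only in (7). This threshold is exact.

**Theorem 1 (Critical Dimension).** Suppose Assumption 1 holds and $\mathbb E\kappa^2<\infty$.

(a) If $p\ge4$, some function of $T$ strictly dominates $T$.

(b) If $p\in\{2,3\}$ and $\operatorname{Risk}(\delta(T),\Sigma)\le\operatorname{Risk}(T,\Sigma)$ for every $\Sigma$, then $\delta(T)=T$ almost surely.

Thus $T$ is improvable if and only if $p\ge4$.

The proof is in the Appendix. Part (a) attaches a slowly varying weight to the directions of Lemma 1. Part (b) approximates $T$ by Bayes rules.

From dimension seven on, the improvement can be made explicit. Define

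$$\hat\Sigma_t=T+t\,\frac{T^{-1}-p^{-1}\operatorname{tr}(T^{-1})I}{\operatorname{tr}T^{-2}}. \tag{8}$$

This keeps the trace and the eigenvectors of $T$, raising its small eigenvalues and lowering its large ones. To analyze it, put

$$A=\Sigma/p,\qquad a=\operatorname{tr}AM,\qquad\alpha=\operatorname{tr}AN,\qquad q=\operatorname{tr}(A^{-1}NA^{-1}N).$$

By (2),

$$\ell:=\operatorname{tr}(T^{-1}\Sigma)-p=a\operatorname{tr}N-p,\qquad R=\frac{\operatorname{tr}A^{-2}}{a^2q}\in[\kappa^{-2},\kappa^2].$$

The matrix multiplying $t$ in (8) has squared norm at most $1/\operatorname{tr}T^{-2}$, and its inner product with $T-\Sigma$ is $-\ell/\operatorname{tr}T^{-2}$. Therefore

$$\operatorname{Risk}(T,\Sigma)-\operatorname{Risk}(\hat\Sigma_t,\Sigma)\ge\frac{\mathbb E[R(2t\ell-t^2)]}{\operatorname{tr}\Sigma^{-2}}. \tag{9}$$

The next lemma takes the place of the Stein–Haff identity. It holds for each fixed spectrum of $M$.

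**Lemma 2 (Cross-Term Inequality).** For every shape matrix $\Sigma$,

$$\mathbb E_O[R\ell]\ge(p-6)\,\mathbb E_O[R(a\alpha-1)].$$

Moreover $a\alpha\ge1$.

*Proof.* Let $\Gamma(f,h)=\sum_{i<j}\partial_{ij}f\,\partial_{ij}h$, and let $v=aR$, a constant multiple of $1/(aq)$. Direct differentiation gives $\sum_{i<j}\partial_{ij}^2N=2(\operatorname{tr}N)I-2pN$. Integrating by parts,

$$2\,\mathbb E_O[v(\operatorname{tr}N-p\alpha)]=-\mathbb E_O\Gamma(v,\alpha)=\mathbb E_O\Big[v\Big(\frac{\Gamma(a,\alpha)}a+\frac{\Gamma(q,\alpha)}q\Big)\Big]. \tag{10}$$

For a constant symmetric matrix $Q$ and $Z\in\{M,N\}$, we have $\Gamma(\operatorname{tr}QZ,\alpha)=2\operatorname{tr}([Z,Q]^\top[N,A])$, where brackets denote commutators. The gradient of $q$ in $N$ is $2Q$ with $Q=A^{-1}NA^{-1}$. Hence

$$\Gamma(a,\alpha)=4(\operatorname{tr}A^2-\operatorname{tr}AMAN),\qquad\Gamma(q,\alpha)=8(\operatorname{tr}QN^2A-\operatorname{tr}QNAN).$$

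Evaluate these in an eigenbasis of $A^{-1/2}NA^{-1/2}$, with eigenvalues $r_i$. There $a=\sum_ir_i^{-1}$, $q=\sum_ir_i^2$ and $\alpha=\sum_{i,j}r_iA_{ij}^2$. Put $\Omega=\sum_{i\ne j}r_iA_{ij}^2$. Then

$$\Gamma(a,\alpha)=4\sum_{i\ne j}A_{ij}^2\Big(1-\frac{r_j}{r_i}\Big)\ge-4a\Omega,\qquad\Gamma(q,\alpha)=8\sum_{i\ne j}A_{ij}^2r_i^2(r_j-r_i)\ge-8q\Omega.$$

Cauchy–Schwarz gives $\sum_ir_iA_{ii}^2\ge1/a$, so $0\le\Omega\le\alpha-1/a$. Thus (10) implies

$$\mathbb E_O[v(\operatorname{tr}N-p\alpha)]\ge-6\,\mathbb E_O[v(\alpha-1/a)].$$

Adding $p\,\mathbb E_O[v(\alpha-1/a)]$ to both sides completes the proof. ∎

**Theorem 2 (A James–Stein Estimator of Shape).** Suppose Assumption 1 holds and $p\ge7$. The constant

$$t_0=\frac{p-6}{p+2}\;\mathbb E\Big[\frac{\operatorname{tr}M^{-1}-p}{\kappa^2}\Big]$$

is positive, finite and free of $\Sigma$. For every $\Sigma$ and $t>0$,

$$\operatorname{Risk}(T,\Sigma)-\operatorname{Risk}(\hat\Sigma_t,\Sigma)\ge\frac{t(2t_0-t)}{\operatorname{tr}\Sigma^{-2}}.$$

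In particular, $\hat\Sigma_t$ strictly dominates $T$ for $0<t<2t_0$.

*Proof.* Since $\operatorname{tr}M=p$, we have $p\le\operatorname{tr}N\le p\kappa$, and the first inequality is strict unless $M=I$. So $0<t_0<\infty$. By (4) and $\operatorname{tr}A^2\le1$,

$$\mathbb E_O(a\alpha-1)=(\operatorname{tr}N-p)\Big(\frac1p-\frac{2(\operatorname{tr}A^2-1/p)}{(p-1)(p+2)}\Big)\ge\frac{\operatorname{tr}N-p}{p+2}.$$

Lemma 2 and $R\ge\kappa^{-2}$ now give $\mathbb E[R\ell]\ge t_0$. Proposition 2 gives $\mathbb ER\le1$. Substitute both into (9). ∎

For TME, $t_0$ depends only on $(n,p)$, so one correction works for all mixing variables, including those that depend on the $G_i$. For an MLE, $t_0$ also depends on the mixing law. It can be computed by simulation at $\Sigma=I$.

**Corollary 1 (TME and the Gaussian MLE).**

(a) Let $n>p$, and if $p\le6$ let $n\ge(p+1)(8p+1)$. Under (1) with arbitrary mixing variables, TME is improvable if and only if $p\ge4$.

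(b) Let $X_1,\dots,X_n$ be i.i.d. $N_p(0,\Psi)$, where $\Psi$ is an arbitrary positive definite matrix and $n\ge p+4$. Put $S=X^\top X/n$. Under Frobenius risk, $\overline S$ is admissible among all estimators of $\overline\Psi$ if and only if $p\le3$.

*Proof.* Part (a) and the inadmissibility in (b) follow from Theorems 1 and 2 and Proposition 1. For admissibility, sufficiency and Jensen's inequality reduce the comparison to functions of $S$. The Appendix proves Theorem 1(b) for functions of an unnormalized matrix $\Psi^{1/2}M\Psi^{1/2}$. This covers $S$, whose laws are mutually absolutely continuous. ∎

So in dimensions two and three, any modification of $\overline S$ that lowers the risk at one covariance matrix raises it at another.

We finally return to the regime of [1]. Under Assumption 2, let $F$ be the limiting spectral distribution of the latent sample covariance matrix $S=\frac1n\sum_iG_iG_i^\top$, and let $m_F$ be the boundary value of its Stieltjes transform. The optimal nonlinear shrinkage function of Ledoit and Péché [18] and the corresponding normalized risk are

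$$d(x)=\frac{x}{|1-c-cx\,m_F(x)|^2},\qquad\rho(H)=\beta_2-\int d^2\,dF.$$

Here $\rho(H)$ is the infimum, over continuous $\varphi$, of the limit of $p^{-1}\|\varphi(S)-\Sigma\|_F^2$.

**Theorem 3 (Uniform Dominance in High Dimensions).** Let $T$ be TME under (1), and let $p/n\to c\in(0,1)$.

(a) With $t=p^2/(n-p)$,

$$\operatorname{Risk}(T,\Sigma)-\operatorname{Risk}(\hat\Sigma_t,\Sigma)\ge\big(c^2(1-c)-o(1)\big)\frac{p^2}{\operatorname{tr}\Sigma^{-2}},$$

where $o(1)$ is uniform over all shape matrices.

(b) There are estimators $\delta_n(T)$, not depending on $\Sigma$ or $H$, that strictly dominate $T$ for all large $n$ and satisfy $\limsup p^{-1}\operatorname{Risk}(\delta_n(T),\Sigma)\le\rho(H)$ whenever Assumption 2 holds.

*Proof of (a).* Let $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$. By [19, Theorem 2.3], $P(\|M-S_0\|_{\rm op}>\eta)\le Cne^{-c'\eta^2n}$ for small $\eta$. Combined with the Gaussian singular value bounds [20, Theorem II.13], this gives a constant $K_0$ for which $P(\kappa>K_0)$ is exponentially small. The Marčenko–Pastur law then gives, in probability,

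$$p^{-1}\operatorname{tr}N\to(1-c)^{-1},\qquad p^{-1}\operatorname{tr}N^2\to(1-c)^{-3}.$$

Choose events $\mathcal E_n$ of probability tending to one, determined by the eigenvalues of $M$, on which $\kappa\le K_0$ and both limits hold uniformly.

On $\mathcal E_n$, formula (4) gives $\mathbb E_O|a-1|=O(p^{-1/2})$. Hence $\mathbb E_O[R|\ell-t|]=o(p)$, uniformly in $\Sigma$. Also $\mathbb E_Oa=1$, and

$$\mathbb E_Oq\le\mathbb E_O\operatorname{tr}(A^{-2}N^2)=p^{-1}\operatorname{tr}A^{-2}\operatorname{tr}N^2.$$

Since $a^{-2}q^{-1}$ is jointly convex, Jensen's inequality gives $\mathbb E_OR\ge p/\operatorname{tr}N^2$. Therefore

$$\mathbb E_O[R(2t\ell-t^2)]\ge t^2\big((1-c)^3-o(1)\big)\quad\text{on }\mathcal E_n.$$

Off $\mathcal E_n$, the same quantity is at least $-t^2$, by Lemma 2 and Proposition 2. Now apply (9) and $t/p\to c/(1-c)$. ∎

Part (b) is proved in the Supplement.

Under Assumption 2, the gain in (a) is at least $(c^2(1-c)/\beta_{-2}-o(1))\,p$. The gain of the SSCM over TME tends to the constant $2c\beta_2+2c/(1-c)$ [1, Theorem 2]. In that regime, (8) therefore also improves on the SSCM by order $p$.

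## IV. CONCLUSION

Under a second moment condition on its condition number, an affine equivariant shape estimator can be uniformly improved in Frobenius risk by post-processing exactly when $p\ge4$. From $p=7$ on, the condition is unnecessary and the improvement costs one matrix inversion. For TME with $p/n\to c\in(0,1)$, uniform dominance is compatible with the limiting risk of optimal nonlinear shrinkage.

The results have several limits. For $4\le p\le6$, the tuning constants come from a compactness argument, and we do not know whether the moment condition is needed. The sample size bound for TME in Proposition 1 is not optimized. For $p\le3$ we prove admissibility among all estimators only in the Gaussian model; for TME, an improvement that uses the data beyond $T$ is not excluded. Finally, an MLE computed with a known overall scale under the constraint $\operatorname{tr}\Sigma=p$ is not affine equivariant and is not covered.

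## APPENDIX: PROOF OF THEOREM 1

### A. Improvement for $p\ge4$

We construct a field $g_\varepsilon$ for use in (5), then bound its quadratic and linear terms.

Let $V$ be positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $u_j$. For $\varepsilon>0$, put

$$w_\varepsilon(\lambda)=\Big(\sum_j\lambda_j^{-\varepsilon}\Big)^{-2/\varepsilon}\Big(\sum_j\lambda_j^{\varepsilon}\Big)^{-1/\varepsilon}\le\frac{\lambda_p^2}{\lambda_1}.$$

The gradient of $\log w_\varepsilon$ with respect to $\log\lambda$ has entries

$$m^\varepsilon_j(\lambda)=\frac{2\lambda_j^{-\varepsilon}}{\sum_i\lambda_i^{-\varepsilon}}-\frac{\lambda_j^\varepsilon}{\sum_i\lambda_i^\varepsilon},$$

and belongs to $\mathcal M$. With $\nu$ from Lemma 1, define

$$P_0=\frac I{\operatorname{tr}V},\qquad P_k=\frac1k\sum_{j\le k}\frac{u_ju_j^\top}{\lambda_j},\qquad g_\varepsilon(V)=w_\varepsilon(\lambda)\sum_{k=0}^p\nu_k(m^\varepsilon(\lambda))P_k.$$

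If $\lambda_k=\lambda_{k+1}$, then $k$ is not a break of $m^\varepsilon(\lambda)$, so $P_k$ has coefficient zero. Thus $g_\varepsilon$ is well defined and orthogonally equivariant. It is homogeneous of degree zero. Since $\operatorname{tr}P_kV=1$ for every $k$, it satisfies $\operatorname{tr}(g_\varepsilon(V)V)=0$.

Now take $V=\Sigma^{1/2}M\Sigma^{1/2}$, so that $g_\varepsilon(V)=g_\varepsilon(T)$. By equivariance we may assume $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma_1\ge\dots\ge\sigma_p$. From $\lambda_{\min}(M)\Sigma\preceq V\preceq\lambda_{\max}(M)\Sigma$ we obtain

$$\lambda_{\min}(M)\le\frac{\lambda_j}{\sigma_j}\le\lambda_{\max}(M),\qquad\frac{w_\varepsilon(\lambda)}{w_\varepsilon(\sigma)}\le\frac{\lambda_{\max}(M)^2}{\lambda_{\min}(M)},\qquad0\le\operatorname{tr}P_k\Sigma\le\frac1{\lambda_{\min}(M)}. \tag{11}$$

*The quadratic term.* We have $\|P_k\|_F\le1/\lambda_p$ and $\sigma_1\ge1$, and $\nu$ is bounded. Hence

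$$\|g_\varepsilon(V)\|_F^2\le C\,\frac{w_\varepsilon(\lambda)^2}{\lambda_p^2}\le C\,\frac{w_\varepsilon(\lambda)}{\lambda_1}\le C\kappa^2w_\varepsilon(\sigma), \tag{12}$$

with $C$ independent of $\Sigma$.

*The linear term.* We claim that there are $\varepsilon,\eta>0$ such that

$$\mathbb E\operatorname{tr}(g_\varepsilon(V)\Sigma)\ge\eta\,w_\varepsilon(\sigma)\quad\text{for every }\Sigma. \tag{13}$$

If not, there is a sequence of pairs $(\varepsilon,\Sigma)$ with $\varepsilon\to0$ and

$$\limsup\ \mathbb E\operatorname{tr}(g_\varepsilon(V)\Sigma)/w_\varepsilon(\sigma)\le0.$$

Pass to a subsequence along which $m^\varepsilon(\sigma)\to m\in\mathcal M$ and $\Sigma/p\to A$. If $0<k<p$ is a break of $m$, then $\sigma_k/\sigma_{k+1}\to\infty$. Otherwise $(\sigma_k/\sigma_{k+1})^\varepsilon\to1$ along a further subsequence, which would force $m_k=m_{k+1}$. In particular, $A$ is compatible with $m$.

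Fix $M$ and a positive break $k$. Consider the matrix of $k\times k$ minors of

$$V+s\Sigma=\Sigma^{1/2}(M+sI)\Sigma^{1/2},$$

divided by $\sigma_1\cdots\sigma_k$. As a polynomial in $s$, it converges to the matrix whose only nonzero entry is the leading one, $\det(M_{[k]}+sI)$. The largest eigenvalue of this limit is simple near $s=0$, so the largest eigenvalue and its derivative at $s=0$ both converge. Before normalization, that eigenvalue is the product of the $k$ largest eigenvalues of $V+s\Sigma$, whose logarithmic derivative at zero is $k\operatorname{tr}P_k\Sigma$. Thus

$$\frac{\lambda_1\cdots\lambda_k}{\sigma_1\cdots\sigma_k}\to\det M_{[k]},\qquad\operatorname{tr}P_k\Sigma\to Y_k. \tag{14}$$

Also $\operatorname{tr}P_0\Sigma=p/\operatorname{tr}(\Sigma M)\to Y_0$.

By (11), the segment from $\log\sigma$ to $\log\lambda$ has bounded length. Since $\varepsilon\to0$, the gradient $m^\varepsilon$ tends to $m$ uniformly on this segment. Integrating along it, summing by parts and using (14),

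$$\log\frac{w_\varepsilon(\lambda)}{w_\varepsilon(\sigma)}=\sum_jm_j\log\frac{\lambda_j}{\sigma_j}+o(1)\to\log\Pi_m.$$

Moreover $\nu_k(m^\varepsilon(\lambda))\to\nu_k(m)$, which is zero when $k$ is not a break. Consequently

$$\frac{\operatorname{tr}(g_\varepsilon(V)\Sigma)}{w_\varepsilon(\sigma)}\to\Pi_m\sum_k\nu_k(m)Y_k.$$

By (11), the left side is at most $C\kappa^2$ in absolute value. Dominated convergence and (6) give a strictly positive limit for its expectation. This contradiction proves (13).

By (5), (12) and (13), the estimator $T+tg_\varepsilon(T)$ lowers the risk by at least

$$w_\varepsilon(\sigma)\,(2t\eta-Ct^2\,\mathbb E\kappa^2).$$

For one sufficiently small $t>0$, this is positive at every $\Sigma$. ∎

### B. No improvement for $p\le3$

In this part $M$ may be any orthogonally invariant positive definite random matrix with $\mathbb E\kappa^2<\infty$; its trace need not be $p$. For positive definite $\Psi$, let $V=\Psi^{1/2}M\Psi^{1/2}$. Suppose that $\overline V+g(V)$ estimates $\overline\Psi$ with risk no larger than that of $\overline V$, for every $\Psi$. The latter risk is at most $2p^2$, so $\mathbb E\|g(V)\|_F^2$ is bounded, and

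$$\mathbb E\|g(V)\|_F^2\le2\,\mathbb E\operatorname{tr}\big(g(V)(\overline\Psi-\overline V)\big). \tag{15}$$

We show that $g(V)=0$ almost surely for at least one $\Psi$. Theorem 1(b) then follows by mutual absolute continuity, on taking $g(V)=\delta(\overline V)-\overline V$.

*Exchanging parameter and estimate.* Let $\mu(d\Psi)=(\det\Psi)^{-(p+1)/2}d\Psi$. For nonnegative or integrable $f$,

$$\int\mathbb Ef(\Psi,\Psi^{1/2}M\Psi^{1/2},\kappa)\,\mu(d\Psi)=\int\mathbb Ef(V^{1/2}NV^{1/2},V,\kappa)\,\mu(dV). \tag{16}$$

Indeed, $\mu$ is the image of Haar measure on $GL_p(\mathbb R)$ under $B\mapsto BB^\top$. By orthogonal invariance, the left side equals $\int\mathbb Ef(BB^\top,BMB^\top,\kappa)\,dB$. This Haar measure is right invariant, and replacing $B$ by $BM^{-1/2}$ gives (16).

*A sequence of priors.* Let $h$ be smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $\chi$ be the indicator of $\{1\le\det\Psi\le2\}$. For $L>0$ put

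$$\omega_L(\Psi)=\chi(\Psi)\,h(\operatorname{tr}\Psi^{-1}/L)^2,\qquad I_L=\int\mathbb E\|g(V)\|_F^2\;\omega_L(\Psi)\operatorname{tr}\Psi\;\mu(d\Psi).$$

The function $\omega_L$ has compact support in the positive definite cone. So $I_L$ is finite, and it is nondecreasing in $L$. It suffices to show that $I_L\to0$.

For fixed $V$, write $\Psi=V^{1/2}NV^{1/2}$ and define

$$z(V)=\mathbb E[\omega_L\operatorname{tr}\Psi],\qquad D(V)=\mathbb E\big[\omega_L\operatorname{tr}\Psi\,(\overline\Psi-\overline V)\big].$$

By (15) and (16), $I_L=\int\|g\|_F^2z\,d\mu\le2\int\operatorname{tr}(gD)\,d\mu$. Cauchy–Schwarz gives

$$I_L\le4\int\frac{\|D\|_F^2}z\,d\mu, \tag{17}$$

with the convention $0/0=0$.

*Bounding $D$.* Work in a basis where $V=\operatorname{diag}(v)$. Invariance under sign changes of coordinates makes $D$ diagonal. With $n_j=\mathbb E[\omega_LN_{jj}]$, its entries are

$$D_{jj}=\frac p{\operatorname{tr}V}\sum_iv_iv_j(n_j-n_i).$$

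Rotating $M$ leaves $\det\Psi$ unchanged, while $\partial_{ij}\operatorname{tr}\Psi^{-1}=2(v_i^{-1}-v_j^{-1})M_{ij}$. Apply (3) with $f=\omega_L$, and use $|M_{ij}N_{ij}|\le\kappa$. This gives

$$v_iv_j|n_j-n_i|\le\frac{4|v_i-v_j|}L\,\mathbb E[\chi h|h'|\kappa],$$

where $h$ and $h'$ are evaluated at $\operatorname{tr}\Psi^{-1}/L$. Since $|v_i-v_j|\le\operatorname{tr}V$, another application of Cauchy–Schwarz yields

$$\frac{\|D\|_F^2}z\le\frac C{L^2}\,\mathbb E\Big[\frac{\chi\,(h')^2\kappa^2}{\operatorname{tr}\Psi}\Big].$$

Let $\psi_1\ge\dots\ge\psi_p$ be the eigenvalues of $\Psi$. Where $h'\ne0$ we have $L\le\operatorname{tr}\Psi^{-1}\le2L$, so $L^{-1}\le2\psi_p$. Substituting into (17) and using (16) again,

$$I_L\le C\,\mathbb E\kappa^2\int_{\{\operatorname{tr}\Psi^{-1}\ge L\}}\chi(\Psi)\frac{\psi_p^2}{\psi_1}\,\mu(d\Psi). \tag{18}$$

*The role of the dimension.* In the coordinates $\log\psi_j$, the eigenvalue density of $\mu$ is a constant times

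$$\prod_{i<j}\frac{\psi_i-\psi_j}{\sqrt{\psi_i\psi_j}}\le\prod_{i<j}\Big(\frac{\psi_i}{\psi_j}\Big)^{1/2}.$$

For $p\le3$ the last product is at most $\psi_1/\psi_p$. In these coordinates, the integrand in (18) is therefore at most

$$C\chi\,\psi_p\le C\chi\,(2\psi_p/\psi_1)^{1/p}.$$

This decays exponentially in each gap $\log(\psi_j/\psi_{j+1})$, while $\log\det\Psi$ is confined to a bounded interval. So it is integrable, and the right side of (18) tends to zero as $L\to\infty$. ∎

# Supplement

## S1. PROOF OF PROPOSITION 1

Let $S$ be a standard Wishart matrix with $n\ge p+4$ degrees of freedom, so that $\mathbb E\operatorname{tr}S^{-2}<\infty$. Since $\operatorname{tr}S$ is independent of $\overline S$,

$$\mathbb E\operatorname{tr}S^{-2}=\mathbb E[(\operatorname{tr}S)^{-2}]\;\mathbb E[(\operatorname{tr}S)^2\operatorname{tr}S^{-2}].$$

The last factor is therefore finite, and it bounds $\mathbb E\kappa^2$.

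For TME, take $\Sigma=I$, so that the directions $y_i$ are independent and uniform on the sphere. Rescale $N$ to have determinant one. By the likelihood characterization, $N$ minimizes $\prod_iy_i^\top Ny_i$ among positive definite matrices of determinant one. Comparison with the identity gives

$$\prod_{i=1}^ny_i^\top Ny_i\le1. \tag{S1}$$

For a set $\mathcal I$ of $p+1$ indices, let $\Delta_{\mathcal I}$ be the smallest absolute determinant of $p$ of the corresponding vectors. Let $u$ be a unit top eigenvector of $N$. Expanding one such determinant along the coordinate $u$, with cofactors bounded by one, shows that $|u^\top y_i|\ge\Delta_{\mathcal I}/p$ for some $i\in\mathcal I$. Since $\lambda_{\max}(N)\ge\kappa^{1/p}$, this index satisfies $y_i^\top Ny_i\ge\kappa^{1/p}\Delta_{\mathcal I}^2/p^2$.

By Hadamard's inequality, the other $p$ indices contribute a product of at least $\Delta_{\mathcal I}^2$. Hence

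$$\prod_{i\in\mathcal I}y_i^\top Ny_i\ge\kappa^{1/p}\Delta_{\mathcal I}^4/p^2.$$

Take the geometric mean over all $\mathcal I$ and use (S1). This gives $\kappa^2\le p^{4p}e^{8pU}$, where $U$ is the average of $-\log\Delta_{\mathcal I}$.

Following Hoeffding [21], write $U$ as an average, over permutations, of means of $k=\lfloor n/(p+1)\rfloor$ independent terms. Jensen's inequality gives

$$\mathbb Ee^{8pU}\le\big(\mathbb E\Delta_{\mathcal I}^{-8p/k}\big)^k.$$

The absolute determinant of $p$ uniform unit vectors is a product of independent distances to proper subspaces. It therefore has finite negative moments of every order below one, and so does $\Delta_{\mathcal I}$. The bound is finite when $k\ge8p+1$. ∎

## S2. PROOF OF PROPOSITION 2

If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $B$ is positive definite, then $\mathbb E(u^\top Bu)^{-k/2}=(\det B)^{-1/2}$. This is the normalization of the angular Gaussian density.

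Fix $M$, and let $(u,v)$ be a uniform orthonormal pair in $\mathbb R^p$. The compression of $N$ to $u^\perp$ has determinant $u^\top Mu/\det M$. Averaging over $v$ and then over $u$ gives, for $i\ne j$,

$$\mathbb E_O(M_{ii}N_{jj})^{-(p-1)/2}=(\det M)^{1/2}\,\mathbb E_u(u^\top Mu)^{-p/2}=1. \tag{S2}$$

Take $\Sigma$ diagonal with decreasing entries. Then $\kappa(T)\ge\kappa(\Sigma)M_{11}N_{pp}$, so Markov's inequality and (S2) give the probability bound.

For the first claim, put $A=\Sigma/p$ and $B=\Sigma^{-2}/\operatorname{tr}\Sigma^{-2}$. Cauchy–Schwarz gives $\|\Sigma^{-1/2}N\Sigma^{-1/2}\|_F\ge\|\Sigma^{-1}\|_F\operatorname{tr}BN$. By convexity of $x^{-2}$,

$$R\le(\operatorname{tr}AM\operatorname{tr}BN)^{-2}\le\sum_{i,j}A_{ii}B_{jj}(M_{ii}N_{jj})^{-2}.$$

For $i=j$ we have $M_{ii}N_{ii}\ge1$. For $i\ne j$, (S2) and $2\le(p-1)/2$ give $\mathbb E_O(M_{ii}N_{jj})^{-2}\le1$. The weights $A_{ii}B_{jj}$ sum to one, so $\mathbb E_OR\le1$. ∎

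## S3. PROOF OF THEOREM 3(b)

We apply nonlinear shrinkage when $T$ is well conditioned and use $\hat\Sigma_t$ otherwise, with $t=p^2/(n-p)$.

### A. A Consistent Shrinkage Rule

Suppose Assumption 2 holds. By (2) and [19], $\|T-S\|_{\rm op}\to0$ in probability. With probability tending to one, both spectra lie in a fixed compact subset of $(0,\infty)$.

Theorem 1.4 of [18] states that the spectral measure of $S$, with each eigenvector $u$ weighted by $u^\top\Sigma u$, converges to $d\,dF$. Hence, for each integer $j$, in probability,

$$p^{-1}\operatorname{tr}T^j\to\xi_j:=\int x^j\,dF,\qquad p^{-1}\operatorname{tr}(\Sigma T^j)\to\zeta_j:=\int x^jd(x)\,dF.$$

We have $\zeta_0=1$, and $\zeta_{-1}=1/(1-c)$ by the proof of part (a). Lemma 2.2 of [18] states that the Stieltjes transform of $d\,dF$ is $(1+zm_F(z))/(1-c-czm_F(z))$. Expanding at infinity gives

$$\zeta_j=\xi_{j+1}-c\sum_{i=0}^{j-1}\zeta_i\xi_{j-i},\qquad j\ge1.$$

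So every $\xi_j$, and every $\zeta_j$ with $j\ge-1$, is consistently estimated from $T$ and $p/n$.

Fix $k\ge1$. The $L^2(F)$ projection of $d$ onto the span of $x^{-1},1,x,\dots,x^k$ has coefficients solving $\sum_j\xi_{i+j}\varphi_j=\zeta_i$ for $-1\le i\le k$. This system is nonsingular because $F$ has a density. Let $\hat\varphi_k$ be given by the estimated system, using a pseudoinverse if necessary. Then, in probability,

$$p^{-1}\|\hat\varphi_k(T)-\Sigma\|_F^2\to\rho_k(H):=\rho(H)+\min_\varphi\int(\varphi-d)^2\,dF,$$

where the minimum is over the same span. We record three facts.

1. The function $d$ is bounded and polynomials are dense in $L^2(F)$, so $\rho_k(H)\downarrow\rho(H)$.
2. The value $\rho_k(H)$ is a continuous function of $\beta_2$ and finitely many $\xi_j$. It is therefore continuous in $H$ among laws supported on a fixed compact subset of $(0,\infty)$.
3. The estimator $\hat\Sigma_t$ is a combination of $T^{-1}$, $I$ and $T$ with convergent coefficients. Its normalized loss thus has a limit in probability that is at least $\rho_k(H)$.

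### B. Preserving Dominance

Let $C_k$ be $\hat\varphi_k(T)$ with its eigenvalues clipped to $[0,2k]$. Define $\delta^{(k)}=C_k$ if $\kappa(T)\le k$, and $\delta^{(k)}=\hat\Sigma_t$ otherwise. Write $\mathcal L$ for the squared Frobenius loss.

Since $\operatorname{tr}\Sigma^{-2}\le p\kappa(\Sigma)^2$, part (a) shows that $\hat\Sigma_t$ gains at least $c_0p/\kappa(\Sigma)^2$ over $T$ for large $n$, where $c_0>0$. For fixed $k$, we show that switching to $C_k$ costs only $o(p)/\kappa(\Sigma)^2$, uniformly in $\Sigma$.

First let $\kappa(\Sigma)\le2k$. Then $0\preceq\Sigma\preceq2kI$, so clipping cannot increase the loss, and $\mathcal L(C_k)\le4k^2p$. Every sequence of such shapes has a subsequence satisfying Assumption 2. Facts 2 and 3 and bounded convergence therefore give, uniformly over these shapes,

$$\mathbb E\big(\mathcal L(C_k)-\mathcal L(\hat\Sigma_t)\big)_+=o(p),\qquad p^{-1}\mathbb E\mathcal L(C_k)\le\rho_k(H_p)+o(1). \tag{S3}$$

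Next let $\kappa(\Sigma)>2k$. We always have $\mathcal L(C_k)\le8k^2p+2p^2$. By Proposition 2, switching costs at most

$$(8k^2p+2p^2)\Big(\frac k{\kappa(\Sigma)}\Big)^{(p-1)/2}\le\frac{(8k^2p+2p^2)\,k^2\,2^{-(p-5)/2}}{\kappa(\Sigma)^2}=\frac{o(p)}{\kappa(\Sigma)^2}.$$

Thus $\delta^{(k)}$ strictly dominates $T$ for all large $n$.

### C. Letting the Degree Grow

If $\kappa(\Sigma)\le k/K_0$, then $\kappa(T)\le k$ outside an event of exponentially small probability. Also $\mathcal L(\hat\Sigma_t)=O(p^2)$ deterministically, because $\operatorname{tr}T^{-2}\ge p$. Hence (S3) gives, for all large $n$,

$$p^{-1}\operatorname{Risk}(\delta^{(k)},\Sigma)\le\rho_k(H_p)+1/k\quad\text{whenever }\kappa(\Sigma)\le k/K_0. \tag{S4}$$

Choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, the estimator $\delta^{(k)}$ strictly dominates $T$ and satisfies (S4). Set $\delta_n=\delta^{(k)}$ for $n_k\le n<n_{k+1}$. Then $\delta_n$ strictly dominates $T$ for every $n\ge n_1$.

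Under Assumption 2, (S4) eventually applies. For each fixed $j$, we eventually have $\rho_k(H_p)\le\rho_j(H_p)$, and $\rho_j(H_p)\to\rho_j(H)$. So $\limsup p^{-1}\operatorname{Risk}(\delta_n,\Sigma)\le\rho_j(H)$. Letting $j\to\infty$ completes the proof. ∎
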